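# A splitting algorithm with polylogarithmic complexity in fixed dimension for mixed variational inequalities with two pseudomonotone parts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized mixed variational inequalities whose data split as $T=T_1+T_2$ and $f=f_1+f_2$, where each bounded set-valued mapping $T_i$ is pseudomonotone with respect to a Lipschitz convex function $f_i$. The sum need not be pseudomonotone or have a Minty solution. On a convex body in $\mathbb R^n$, with $n$ fixed, we give a deterministic splitting algorithm that finds an $\varepsilon$-solution with $O(\log^{n+3}(1/\varepsilon))$ evaluations. No continuity of $T_i$ is needed, and an $\varepsilon$-solution may average its values over a ball of radius $\varepsilon$.

We also study the addition of an unrelated Lipschitz convex function. Deterministic algorithms then need $\Omega(1/\varepsilon)$ evaluations, already in the plane. If the $T_i$ are upper semi-continuous with weakly compact convex values, polynomially many ball-constrained subproblems for the individual parts still suffice, on a bounded set in any Hilbert space.

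**2020 Mathematics Subject Classification:** 90C33; 47J20; 90C60.

**Keywords:** splitting method, generalized mixed variational inequality, pseudomonotonicity, oracle complexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $X\subset H$ is nonempty, closed and convex. Given $T:X\to2^H$ and a convex function $f$, the generalized mixed variational inequality problem (GMVIP) asks for $x^*\in X$ and $w^*\in T(x^*)$ with

$$\langle w^*,y-x^*\rangle+f(y)-f(x^*)\ge0,\qquad\forall y\in X.\tag{1.1}$$

Its special cases include convex minimization ($T=0$) and the classical variational inequality ($T$ single-valued, $f=0$).

For monotone data, (1.1) can be solved by splitting methods, which treat the summands separately (see, e.g., [1-3]). Xia and Zou [4] asked whether splitting remains possible without monotonicity, and studied a projective method for mappings that are pseudomonotone with respect to $f$. Their analysis rests on the fact that each solution is then a *Minty solution*:

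$$\langle w,x-x^*\rangle+f(x)-f(x^*)\ge0,\qquad\forall x\in X,\ w\in T(x).\tag{1.2}$$

Pseudomonotonicity, however, is not preserved by addition. We therefore consider the problem in which only the parts are assumed to have it:

$$T=T_1+T_2,\quad f=f_1+f_2,\quad T_i\text{ pseudomonotone with respect to }f_i.\tag{1.3}$$

This covers, for instance, a pseudomonotone mapping plus a monotone mapping plus a convex function. The solution set may be disconnected, and (1.2) may fail for every $x^*$. Recent nonmonotone splitting methods assume pseudomonotonicity of the whole sum [5], weak Minty or semimonotonicity conditions [6,7], or monotonicity relative to a common auxiliary mapping [8]. These results do not cover (1.3).

A second motivation is the cost of high accuracy. For general Lipschitz mappings, the number of evaluations grows like a power of $1/\varepsilon$, even in the plane [9]. Under the Minty condition, a bound polynomial in $n$ and $\log(1/\varepsilon)$ was proved by Anagnostides et al. [10] for Lipschitz mappings. Soleymani et al. [11] obtained such a bound for set-valued mappings with a resolvent oracle. Both papers also allow a small weak Minty error, and [11] asks which other assumptions permit such bounds.

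For bounded $X$, bounded $T_i$ and Lipschitz convex functions, we prove the following.

1. On a convex body of fixed dimension $n$, problem (1.3) can be solved to accuracy $\varepsilon$, in the sense of Definition 2.2, with $O(\log^{n+3}(1/\varepsilon))$ evaluations (Theorem 5.3). An evaluation returns one arbitrary element of $T_i(x)$ and one subgradient of $f_i$. We need no continuity, error bound or resolvent.
2. This fails if an unrelated convex function $f_0$ is added, even an affine one. Deterministic algorithms then need $\Omega(1/\varepsilon)$ evaluations in the plane (Theorem 6.1).
3. The problem with $f_0$ still has polynomial complexity, independent of the dimension, when ball-constrained subproblems for the individual parts are counted (Theorem 6.2). Here the $T_i$ must be upper semi-continuous with weakly compact convex values.

The first bound is not polynomial in $n$, and we do not know whether a bound polynomial in both $n$ and $\log(1/\varepsilon)$ holds.

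The main idea is that, after regularization, the points where the two parts point in opposite directions are totally ordered by separating hyperplanes. We search this ordered set by a cutting-plane method in the space of hyperplanes. Each step is a problem of the same kind in one dimension less.

Several ingredients have predecessors. Searching among such "Pareto points" goes back to Negishi [12], whose welfare weights are unavailable here. Recursion on the dimension is used for nonexpansive mappings in [13], and ball-constrained proximal steps for minimization are studied in [14].

## 2 Preliminaries

We write $B(x,r)$ for a closed ball, $P_X$ for the projection onto $X$, and $N_X$ for the normal cone. A *flat* is an affine subspace. For a flat $\Phi$, let $\|v\|_\Phi$ be the norm of the component of $v$ parallel to $\Phi$.

**Definition 2.1.** A mapping $T$ is *pseudomonotone with respect to $f$* if, for all $u\in T(x)$ and $v\in T(y)$,

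$$\langle u,y-x\rangle+f(y)-f(x)\ge0\ \Longrightarrow\ \langle v,y-x\rangle+f(y)-f(x)\ge0.$$

For $f=0$ it is called *pseudomonotone*.

We use the following assumptions, whose numerical bounds are normalizations.

$(A_1)$ $0\in X\subset B(0,1)$.

$(A_2)$ For $i=1,2$, the function $f_i:H\to\mathbb R$ is convex and $\frac12$-Lipschitz. The mapping $T_i:X\to2^H$ has nonempty values in $B(0,\frac12)$ and is pseudomonotone with respect to $f_i$.

$(A_3)$ $H=\mathbb R^n$, and $B(0,r_0)\subset X$ for a known $r_0>0$.

**Definition 2.2.** A point $x\in X$ is an *$\varepsilon$-solution* if there are $w_i\in\operatorname{conv}T_i(X\cap B(x,\varepsilon))$ such that

$$\langle w_1+w_2,y-x\rangle+f(y)-f(x)\ge-\varepsilon,\qquad\forall y\in X.$$

Local averaging, as in Goldstein [15], is needed because $T_i$ may jump. Theorem 5.4 removes it for Lipschitz mappings.

Until the end of Section 5 we assume $(A_1)$-$(A_3)$. The letters $C,c$ and the $O(\cdot)$ notation involve positive constants depending only on $n$ and $r_0$. We take $\varepsilon$ sufficiently small in terms of these two numbers.

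Define

$$A_i(x)=T_i(x)+\partial f_i(x)\quad(x\in X),\qquad A_i(x)=\Big\{\frac{x-P_Xx}{\|x-P_Xx\|}\Big\}\quad(x\notin X).$$

An *$i$-cut* is a pair $(x,a)$ with $a=u/\|u\|$ for some $u\in A_i(x)$, where $a=0$ if $u=0$. Computing one counts as one evaluation.

The first lemma is a form of the Knaster-Kuratowski-Mazurkiewicz theorem.

**Lemma 2.1.** [16] Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $\mathcal G\subset K\times\mathbb R^n$. Suppose that $\min_j\langle g_j,m-y_j\rangle\le\eta$ for every finite family $(y_j,g_j)$ in $\mathcal G$ and every $m\in\operatorname{conv}\{y_j\}$. Then some $p^*\in K$ satisfies $\langle g,p^*-y\rangle\le\eta$ for all $(y,g)\in\mathcal G$.

**Proposition 2.1.** The following hold.

(i) $A_i$ is pseudomonotone on $\mathbb R^n$.

(ii) If $(x_j,a_j)$ are $i$-cuts and $m\in\operatorname{conv}\{x_j\}$, then $\min_j\langle a_j,m-x_j\rangle\le0$.

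(iii) Every nonempty compact convex $K$ contains a point $p^*$ with $\langle a,p^*-x\rangle\le0$ for all $i$-cuts with $x\in K$. For $K=X$ this holds for all $i$-cuts.

*Proof.* For $x,y\in X$, $g\in\partial f_i(x)$ and $g'\in\partial f_i(y)$, we have
$$\langle g,y-x\rangle\le f_i(y)-f_i(x)\le\langle g',y-x\rangle.$$
Together with Definition 2.1, this gives (i) on $X$. Outside $X$, the mapping $A_i$ is the gradient of the convex function $\operatorname{dist}(\cdot,X)$. Finally, $\langle A_i(x),y-x\rangle<0$ for $x\notin X$ and $y\in X$, which settles the mixed cases.

If (ii) fails, take $v\in A_i(m)$. By (i), $\langle v,x_j-m\rangle<0$ for every $j$, which is impossible for $m\in\operatorname{conv}\{x_j\}$. Part (iii) follows from Lemma 2.1 and the inequality for $x\notin X$ above. □

The next lemma states the accuracy certificates of the ellipsoid method.

**Lemma 2.2.** [17] Let $Q$ be a ball of radius at most $C$ in a flat of dimension at most $n+1$. Suppose a routine answers each $p\in Q$ with a vector of norm at most $C$. For $0<\eta<\frac12$, one can choose $O(\log(1/\eta))$ points $p_j$, with answers $g_j$, and convex weights $\lambda_j$ such that

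$$\sum_j\lambda_j\langle g_j,p_j-p\rangle\le\eta,\qquad\forall p\in Q.$$

We also need certificates supported on a small ball. The use of an inner procedure to obtain strict separation follows [18] and [10].

**Lemma 2.3.** Let $Q$ be a ball of radius at most $C$ in a flat $\Phi\subset\mathbb R^n$, and let $0<s<\frac12$. Suppose a routine answers each $p\in\Phi$ within distance $s$ of $Q$ with a vector $g$ such that $\|g\|\le2$ and $\langle g,p^*-p\rangle\le s^2/8$, for a fixed $p^*\in Q$. Then $O(\log^2(1/s))$ calls yield $z\in Q$ and a convex combination $\bar g$ of answers at points of $B(z,s)$ with $\|\bar g\|_\Phi\le s$.

*Proof.* Given $z\in Q$, apply Lemma 2.2 on $\Phi\cap B(z,s)$ with $\eta=s^2/8$, and put $\bar g=\sum\lambda_jg_j$. Then
$$\sum\lambda_j\langle g_j,p_j-z\rangle+s\|\bar g\|_\Phi\le s^2/8,$$
so $\langle\bar g,z-p^*\rangle\ge s\|\bar g\|_\Phi-s^2/4$. If $\|\bar g\|_\Phi>s$, the normalized parallel component $e$ of $\bar g$ satisfies $\langle e,z-p^*\rangle\ge3s/4$.

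Now apply Lemma 2.2 on $Q$ with these answers $e$ and with $\eta=s/2$. Its conclusion would fail at $p^*$. Hence $\|\bar g\|_\Phi\le s$ must occur at one of its points. □

## 3 Recursive splitting method

Put $R=3n+2$ and

$$\rho=\varepsilon^3,\quad s_{n+1}=\rho,\quad\Delta_k=s_{k+1}^8,\quad s_k=\Delta_k^{400}\ \ (k=n,\dots,0),\quad\delta=s_0^3.\tag{3.1}$$

All these parameters are fixed powers of $\varepsilon$. On $B(0,R)$ we use the concave radius function

$$\varrho(y)=2\rho-\mu\|y\|^2,\qquad\mu=\rho/R^2.$$

Let $C_i(x,\sigma)$ be the convex hull of the vectors of all $i$-cuts at points of $B(x,\sigma)$. Every convex combination computed below is stored together with its terms. We use three notions.

- A point $x$ is an *$(i,\sigma)$-zero* if we have computed $a\in C_i(x,\sigma)$ with $\|a\|\le\sigma$.
- A point $y\in B(0,R)$ is *$i$-null of order $\sigma$* if we have an $(i,\sigma)$-zero in $B(y,\varrho(y)+\sigma)$.
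- A pair $(y,g)$ with $y\in B(0,R)$ is a *regularized $i$-pair* if there are a unit vector $e$, a number $t\in[\delta,2]$ and a vector $a$ such that

$$g=e-\nabla\varrho(y),\qquad x=y-\varrho(y)e,\qquad a\in C_i(x,\delta^2),\qquad\|a-te\|\le\delta^2.\tag{3.2}$$

Adding a multiple of the identity can destroy pseudomonotonicity. The concavity of $\varrho$ takes the place of that regularization.

**Algorithm 3.1.** (Regularized evaluation of $A_i$ at $y$)

Apply Lemma 2.3 with $\Phi=\mathbb R^n$, $Q=B(y,\varrho(y))$ and $s=\delta^3$. Answer $p\in Q$ with the vector of an $i$-cut at $p$. Answer $p\notin Q$ with $(p-y)/\|p-y\|$.

**Theorem 3.1.** Algorithm 3.1 uses $O(\log^2(1/\varepsilon))$ evaluations. It either produces a regularized $i$-pair $(y,g)$ or shows that $y$ is $i$-null of order $s_n$.

*Proof.* Lemma 2.3 applies by Proposition 2.1(iii). It gives $z\in Q$ with $\|\lambda a+(1-\lambda)v\|\le s$, where $a\in C_i(z,s)$ and $v$ is an average of radial answers. If $1-\lambda\le\delta$, then $\|a\|\le3\delta$ and $y$ is null.

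Otherwise $B(z,s)\not\subset Q$. Put $e=(y-z)/\|y-z\|$ and $x=y-\varrho(y)e$. Then $\|z-x\|\le s$ and $\|v+e\|\le Cs/\rho$. Hence $\|\lambda a-(1-\lambda)e\|\le Cs/\rho$, which forces $\lambda\ge\frac13$. Thus (3.2) holds with $t=(1-\lambda)/\lambda$. □

An *$i$-average of radius $s$ at $z$* is a convex combination of the vectors $g$ of regularized $i$-pairs $(y,g)$ with $\|y-z\|\le s$.

Let $\Phi$ be a flat of dimension $k$. A *balance on $\Phi$* is a point $z\in\Phi\cap B(0,R)$, together with $i$-averages $g_i^z$ of radius $s_k$ at $z$ and a number $\alpha\in[0,1]$, such that

$$r^z:=\alpha g_1^z+(1-\alpha)g_2^z\quad\text{satisfies}\quad\|r^z\|_\Phi\le s_k.$$

For balances we define

$$h_z(y)=\langle g_1^z-g_2^z,y-z\rangle,\qquad z\prec z'\iff h_z(z')>0.$$

Suppose $k<n$ and $\Phi$ meets $B(0,3(n-k)-2)$. The *$i$-end* of $\Phi$ is the balance obtained from Lemma 2.3 with $Q=\Phi\cap B(0,3(n-k)+1)$, $s=s_k$, and regularized evaluations of $A_i$ as answers. It gives full weight to $g_i^z$. The other average is any regularized vector at $z$. For $k=0$ two regularized evaluations suffice.

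A unit normal $\nu$ of $\Phi$ is *compatible* if the $1$-end $p_0$ and the $2$-end $q_0$ satisfy

$$\langle g_1^{p_0},\nu\rangle>0>\langle g_2^{q_0},\nu\rangle.\tag{3.3}$$

The following loop acts on two nonempty lists $L_1,L_2\subset\Phi\cap B(0,R)$, where $\dim\Phi=k\ge1$.

**Algorithm 3.2.** (Separation loop)

Apply Lemma 2.2 with $\eta=\Delta_k/2$ to the unit ball of coefficient vectors $(v,b)$ of the affine functions $h(y)=\langle v,y\rangle+b$, with $v$ parallel to $\Phi$. Answer $h$ as follows.

*Step 1.* If $h(l)>-\Delta_k$ for some $l\in L_1$, answer $(l,1)$. Otherwise, if $h(l)<\Delta_k$ for some $l\in L_2$, answer $-(l,1)$.

*Step 2.* In the remaining case, put $\Phi'=\Phi\cap\{h=0\}$ and $\nu'=v/\|v\|$. Obtain a new point $z\in\Phi'$ from the calling algorithm, which also files it in one of the lists. Answer $(z,1)$ if $z$ is filed in $L_1$, and $-(z,1)$ otherwise.

Balances are filed using a real-valued *label* $\ell$ and two markers $p\in L_1$, $q\in L_2$. A test involving a marker that is not yet defined is skipped.

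*Filing rule.* If $z\prec p$, put $z$ in $L_1$. If $q\prec z$, put $z$ in $L_2$. Otherwise, if $\ell(z)\ge0$, put $z$ in $L_1$ and set $p=z$; if $\ell(z)<0$, put $z$ in $L_2$ and set $q=z$.

**Algorithm 3.3.** (Search$(\Phi,\nu)$, for $\dim\Phi=k<n$ and compatible $\nu$)

*Step 0.* Let $p=p_0$ and $q=q_0$ be the ends of $\Phi$. Set $L_1=\{p\}$, $L_2=\{q\}$ and $\ell(z)=\langle r^z,\nu\rangle$.

*Step 1.* If $k\ge1$, run Algorithm 3.2. Obtain each new point as Search$(\Phi',\nu')$, and use the filing rule.

*Step 2.* Form the convex combination of $r^p$ and $r^q$ that is orthogonal to $\nu$, grouping its terms by the index $i$. Return it as a balance at $p$ on the flat $\Phi+\mathbb R\nu$.

Until now the lengths of the vectors in $A_i(x)$ have played no part. They enter through the label at the top level.

An *$\eta$-relation at $z$* is a convex combination of computed elements of $A_1$ and $A_2$, taken at points of $B(z,\eta)$, whose norm is at most $\eta$. Its label is the total weight of the $A_1$-terms at points of $X$, minus the total weight of the $A_2$-terms at points of $X$.

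A balance on $\mathbb R^n$ gives a $C\rho$-relation as follows. Replace each $g$ by $a/t$ from (3.2), at an error of at most $C\rho$. Write each cut vector as a multiple of $u\in A_i(x)$, and normalize the weights. Their sum is at least $\frac12$, because $t\le2$ and $\|u\|\le1$.

Likewise, an $i$-null point of order at most $\rho$ gives a $C\rho$-relation. Its label is nonnegative for $i=1$ and nonpositive for $i=2$.

**Algorithm 3.4.** (Main algorithm)

*Step 0. (Initiation)* For $i=1,2$, apply Lemma 2.3 with $Q=B(0,1)$ and with $i$-cuts as answers, to get an $(i,s_n)$-zero $y_i$. Set $L_i=\{y_i\}$, and leave $p,q$ undefined.

*Step 1. (Separation)* Run Algorithm 3.2 with $\Phi=\mathbb R^n$. For each $(\Phi',\nu')$, compute the ends of $\Phi'$ and proceed as follows.

- If (3.3) fails at the $i$-end, put that end in $L_i$. We show in Theorem 5.1 that it is $i$-null.
- Otherwise call Search$(\Phi',\nu')$, and file the result using the label of its relation.
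- If Algorithm 3.1 reports an $i$-null point at any stage, abandon the computation on $\Phi'$ and put that point in $L_i$.

*Step 2. (Extraction)* Compute an $\varepsilon$-solution from the lists, as in the proofs of Theorems 5.3 and 5.2.

## 4 Preliminary results for the iterates

Let $(y,g)$ be a regularized $i$-pair, with $e$ and $x$ as in (3.2). For $m\in B(0,R)$ and $p\in B(m,\varrho(m))$,

$$\langle e,p-x\rangle\ge\langle e,m-y\rangle-\varrho(m)+\varrho(y)=\langle g,m-y\rangle+\mu\|m-y\|^2.\tag{4.1}$$

Put $C_0=4R+3$. If $\|p\|\le2R$ and $\langle e,p-x\rangle\ge C_0\delta$, then $\langle a,p-x\rangle\ge3\delta^2$. So one of the $i$-cuts $(x',a')$ forming $a$ satisfies

$$\|x'-x\|\le\delta^2,\qquad\langle a',p-x'\rangle\ge2\delta^2.\tag{4.2}$$

**Theorem 4.1.** Let $\bar g_j$ be $i$-averages of radius $s\in[\delta,1]$ at points $z_j\in B(0,R)$, and let $m\in\operatorname{conv}\{z_j\}$. Then

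$$\min_j\big(\langle\bar g_j,m-z_j\rangle+\mu\|m-z_j\|^2\big)\le Cs.\tag{4.3}$$

*Proof.* First take regularized pairs $(y_j,g_j)$ and $m=\sum\lambda_jy_j$. Suppose that all the expressions $\langle g_j,m-y_j\rangle+\mu\|m-y_j\|^2$ exceed $C_0\delta$. By concavity of $\varrho$, the point $p=\sum\lambda_jx_j$ lies in $B(m,\varrho(m))$. So (4.1) and (4.2) give cuts $(x_j',a_j')$ with $\langle a_j',p-x_j'\rangle\ge2\delta^2$. The point $p'=\sum\lambda_jx'_j$ is within $\delta^2$ of $p$, and it contradicts Proposition 2.1(ii).

For averages, select in each one a pair with $\langle g_j,m-z_j\rangle\ge\langle\bar g_j,m-z_j\rangle$. Replacing $z_j$ by $y_j$ moves every point, including $m$, by at most $s$. □

For a balance $z$ on $\Phi$, we have $g_1^z=(1-\alpha)(g_1^z-g_2^z)+r^z$ and $g_2^z=-\alpha(g_1^z-g_2^z)+r^z$. Hence, for $y\in\Phi\cap B(0,R)$,

$$\langle g_1^z,y-z\rangle=(1-\alpha)h_z(y)+O(s_k),\qquad\langle g_2^z,y-z\rangle=-\alpha h_z(y)+O(s_k).\tag{4.4}$$

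**Theorem 4.2.** Consider balances on a flat of dimension $k$, at mutual distances at least $\Delta_k$.

(i) For two of them at distance $d$, one of the numbers $h_z(z')$, $h_{z'}(z)$ is at least $\mu d^2/4$, and the other is at most $-\mu d^2/4$.

(ii) The relation $\prec$ is a total order.

(iii) If $l\preceq p\prec q\preceq r$, then

$$h_q(l)\le-c\mu^3\|p-q\|^4,\quad h_q(r)\ge0,\quad h_p(r)\ge c\mu^3\|p-q\|^4,\quad h_p(l)\le0.$$

*Proof.* (i) Taking the midpoint in (4.3) gives, for $i=1,2$,

$$\min\{\langle g_i^z,z'-z\rangle,\ \langle g_i^{z'},z-z'\rangle\}\le-\mu d^2/3.\tag{4.5}$$

By (4.4), the case $i=1$ gives the negative number and the case $i=2$ gives the positive one.

(ii) Suppose $z_1\prec z_2\prec z_3\prec z_1$, and write $h_j=h_{z_j}$. Then $h_1$ vanishes at $z_1$ and has opposite signs at $z_2,z_3$. Also $h_2$ vanishes at $z_2$ and has opposite signs at $z_1,z_3$. So there are positive convex weights for which $m=\sum\lambda_jz_j$ satisfies $h_1(m)=h_2(m)=0$.

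Take $i=1$ if $h_3(m)\ge0$, and $i=2$ otherwise. By (4.4), $\langle g_i^{z_j},m-z_j\rangle\ge-Cs_k$ for all $j$. By (4.3), $m$ is within $C\sqrt{s_k/\mu}$ of some $z_j$. At that vertex, one of $|h_1|,|h_2|$ is at least $\mu\Delta_k^2/4$. Since each $h_j$ is $4$-Lipschitz, this contradicts (3.1).

(iii) We have $h_p(l)\le0$ and $h_p(q)\ge\mu\|p-q\|^2/4$, so $\|l-q\|\ge\mu\|p-q\|^2/16$. Apply (i) to $l$ and $q$. The remaining inequalities are immediate or symmetric. □

**Theorem 4.3.** Algorithm 3.2 makes $O(\log(1/\varepsilon))$ iterations. Each new point is at distance at least $\Delta_k$ from all points already listed. At the end,

$$\operatorname{dist}(\operatorname{conv}L_1,\operatorname{conv}L_2)\le C\Delta_k.\tag{4.6}$$

*Proof.* The first claim is Lemma 2.2. The second holds because $h$ is $1$-Lipschitz, vanishes at the new point, and satisfies $|h|\ge\Delta_k$ on the lists.

If (4.6) failed for a large $C$, some $h^*$ in the unit ball would be at most $-2\Delta_k$ on $L_1$ and at least $2\Delta_k$ on $L_2$. Each answer $g_j$ to a query $h_j$ satisfies $\langle g_j,h_j\rangle\ge-\Delta_k$ and $\langle g_j,h^*\rangle\le-2\Delta_k$. This contradicts Lemma 2.2. □

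The regularization can fail at null points. The next result shows that the failures spread only in a controlled way.

**Theorem 4.4.** Write $\Delta=\Delta_n$. Each of the following can be certified with $O(\log(1/\varepsilon))$ evaluations.

(i) A convex combination of at most $n+1$ points of $B(0,R)$ that are $(i,\sigma)$-zeros, with $\delta\le\sigma\le C\rho$, is an $(i,C\sqrt\sigma)$-zero.

(ii) Let $y_0$ be $i$-null of order $\sigma\in[s_n,\Delta^{16}]$. Let $\bar g$ be an $i$-average of radius $s_n$ at $z\in B(0,R)$, where $\|y_0-z\|\ge\Delta$. If

$$\langle\bar g,y_0-z\rangle\ge-\mu\|y_0-z\|^2/2,$$

then $z$ is $i$-null of order $\sigma^{1/5}$.

*Proof.* We begin with two observations.

*(a)* Given at most $n+1$ such zeros $x^l$ and a point $p\in B(0,2R)$, we can compute $p'\in B(p,C\sigma)$ such that every $i$-cut $(p',a)$ satisfies $\langle a,x^l-p'\rangle\le\sigma$ for all $l$.

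Indeed, for any point $\tilde p\in B(0,3R)$, one of the cuts $(x',a')$ certifying $x^l$ has $\langle a',\tilde p-x'\rangle\ge-C_1\sigma$, where $C_1=5R$. For $l$ in decreasing order, choose this cut at the current point and move that point by $2^lC_1\sigma a'$. The later moves have total length at most $(2^l-2)C_1\sigma$. Hence the final point satisfies $\langle a',p'-x'\rangle\ge0$ for every chosen cut, also when $a'=0$. Pseudomonotonicity gives $\langle a,x'-p'\rangle\le0$, and $\|x'-x^l\|\le\sigma$.

*(b)* Suppose that for every $p\in B(m,\sqrt\sigma)$ we can compute an $i$-cut $(p',a)$ with $\|p'-p\|\le C\sigma$ and $\langle a,m-p'\rangle\le\sigma$. Then $m$ is an $(i,C\sqrt\sigma)$-zero.

Indeed, Lemma 2.2 with $\eta=\sigma$ gives
$$\sum\lambda_j\langle a_j,p_j-m\rangle+\sqrt\sigma\,\Big\|\sum\lambda_ja_j\Big\|\le\sigma,$$
and the first sum is at least $-C\sigma$.

Part (i) follows at once from (a) and (b).

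For (ii), let $x_0$ be the zero attached to $y_0$. Choose a pair $(y,g)$ in $\bar g$ with $\langle g,y_0-z\rangle\ge\langle\bar g,y_0-z\rangle$, and let $e,x$ be as in (3.2). By (4.1),
$$\langle e,x_0-x\rangle\ge\mu\Delta^2/2-C\sigma\ge\Delta^3.$$
Put $m=x+\sigma^{1/4}(x_0-x)$. For $p'\in B(m,2\sqrt\sigma)$ we have
$$\langle e,p'-x\rangle\ge\sigma^{1/4}\Delta^3-2\sqrt\sigma\ge C_0\delta.$$
By (4.2) and pseudomonotonicity, every $i$-cut $(p',a)$ satisfies $\langle a,x-p'\rangle\le\delta^2$.

At the points supplied by (a) for the zero $x_0$, we also have $\langle a,x_0-p'\rangle\le\sigma$. Hence $\langle a,m-p'\rangle\le\sigma$, and (b) shows that $m$ is an $(i,C\sqrt\sigma)$-zero. Finally, $\|m-z\|\le\varrho(z)+C\sigma^{1/4}$. □

## 5 Convergence analysis

We first show that the recursion is well defined.

**Theorem 5.1.** Let $\Phi$ have dimension $k<n$ and meet $B(0,3(n-k)-2)$.

(i) The ends of $\Phi$ can be computed, unless Algorithm 3.1 reports a null point.

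(ii) If $\nu$ is compatible, Search$(\Phi,\nu)$ either meets a null point in $\Phi$ or returns a balance on $\Phi+\mathbb R\nu$ located in $\Phi$. It makes $O(\log^{k+1}(1/\varepsilon))$ calls of Algorithm 3.1.

(iii) Every $i$-null point filed in Step 1 of Algorithm 3.4, including an end at which (3.3) fails, is $i$-null of order $\Delta_n^{80}$.

*Proof.* (i) By Theorem 4.1 and Lemma 2.1, some $p^*\in\Phi\cap B(0,R)$ satisfies $\langle g,p^*-y\rangle\le C\delta$ for all regularized $i$-pairs with $y\in\Phi$. Put $b=3(n-k)-2$ and take $y'\in\Phi\cap B(0,b)$.

Suppose $\|p^*\|>b+3$. The segment $[y',p^*]$ then contains a point $y$ with $\operatorname{dist}(y,X)=b+1$, and $\|p^*-y\|\ge1$. The gradient $e$ of $\operatorname{dist}(\cdot,X)$ at $y$ satisfies (3.2) with $t=1$. By convexity, $\langle e,y-y'\rangle\ge1$. So $\langle g,p^*-y\rangle\ge1/(2R)-C\rho$, a contradiction.

Thus $p^*\in Q$. Since $C\delta\le s_k^2/8$, Lemma 2.3 applies.

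(ii) We use induction on $k$. The case $k=0$ is immediate. Let $k\ge1$.

Each $\Phi'$ in Step 1 meets the segment $[p_0,q_0]$, so it satisfies the hypothesis for dimension $k-1$. Let $p'$ be its $1$-end. Since $\|g_1^{p_0}\|_\Phi\le s_k$ and $\|p'-p_0\|\ge\Delta_k$, Theorem 4.1 at the midpoint gives
$$\langle g_1^{p'},p_0-p'\rangle\le-\mu\Delta_k^2/3.$$
Now $\|g_1^{p'}\|_{\Phi'}\le s_{k-1}$ and $\langle\nu',p_0-p'\rangle<0$, so $\langle g_1^{p'},\nu'\rangle>0$. The other end is treated symmetrically. Hence $\nu'$ is compatible, and each recursive call returns a balance on $\Phi$ or meets a null point.

If $\|p_0-q_0\|<\Delta_k$, no recursive call occurs and $p=p_0$, $q=q_0$. Otherwise (4.4) and (4.5) give $p_0\prec q_0$. By Theorems 4.2 and 4.3, the filing rule preserves

$$l\preceq p\prec q\preceq r\quad(l\in L_1,\ r\in L_2),\qquad\ell(p)\ge0>\ell(q).\tag{5.1}$$

Theorem 4.2(iii) and (4.6) then give $c\mu^3\|p-q\|^4\le C\Delta_k$. In both cases $\|p-q\|\le s_{k+1}/2$, by (3.1). So the combination in Step 2 has radius at most $s_{k+1}$, and its component parallel to $\Phi+\mathbb R\nu$ has norm at most $s_k$. It is therefore a balance.

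The number of calls satisfies $N_0=O(1)$ and $N_k=O(\log^2(1/\varepsilon))+O(\log(1/\varepsilon))N_{k-1}$, which gives the stated bound.

(iii) Points reported by Algorithm 3.1 have order $s_n\le\Delta_n^{80}$. If (3.3) fails at the $1$-end $p'$ of $\Phi'$, then $\langle g_1^{p'},y_1-p'\rangle\ge-Cs_{n-1}$ and $\|y_1-p'\|\ge\Delta_n$. Theorem 4.4(ii) shows that $p'$ is $1$-null of order $s_n^{1/5}=\Delta_n^{80}$. The $2$-end is treated in the same way. □

**Theorem 5.2.** Suppose we have two $\eta$-relations at points of $B(0,R)$ at distance at most $\eta$, one with nonnegative and one with nonpositive label. If $\eta\le c$, they yield a $C\eta$-solution.

*Proof.* A convex combination of the two is a $2\eta$-relation with label zero, at a point $z\in B(0,R)$. It has the form
$$\beta u_1+\beta u_2+(1-2\beta)v,$$
where $u_i\in\operatorname{conv}A_i(X\cap B(z,2\eta))$ and $v$ is an average of vectors $v_j\in A_1(x_j)=A_2(x_j)$ with $x_j\notin X$.

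We have $\langle v_j,y-x_j\rangle\le0$ for all $y\in X$. Taking $y=r_0v_j$ gives $\langle v,z\rangle\ge r_0-2\eta$. The inner product of the relation with $z$ therefore yields
$$(1-2\beta)(r_0-2\eta)\le2R(\beta+\eta),$$
so $\beta\ge c$.

Let $x\in X$ be one of the points occurring in $u_1$. For $y\in X$ we have $\langle v,y-x\rangle\le4\eta$, and hence $\langle u_1+u_2,y-x\rangle\ge-C\eta$. Write $u_i=w_i+\xi_i$, with $w_i$ an average of values of $T_i$ and $\xi_i$ an average of subgradients of $f_i$. Then $\langle\xi_i,y-x\rangle\le f_i(y)-f_i(x)+C\eta$, and the claim follows. □

**Theorem 5.3.** Suppose that $(A_1)$-$(A_3)$ hold. Then Algorithm 3.4 returns an $\varepsilon$-solution of (1.1), (1.3) after $O(\log^{n+3}(1/\varepsilon))$ evaluations. The implied constant depends only on $n$ and $r_0$.

*Proof.* Write $\Delta=\Delta_n=\rho^8$. By Theorems 3.1, 4.3 and 5.1, Steps 0 and 1 use $O(\log^{n+3}(1/\varepsilon))$ evaluations. At the end, $L_i$ consists of balances and of $i$-null points of order $\Delta^{80}$. The balances satisfy (5.1), as far as $p$ and $q$ are defined.

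We claim that either Theorem 5.2 applies with $\eta=C\rho$, or every point of $L_2$ is $2$-null of order $\rho$. If $q$ is undefined, the second alternative holds. So let $q$ be defined. Its label is negative, and Theorem 5.2 applies in each of these cases:

- $\|p-q\|\le\rho$;
- a null point of $L_1$ is within $\rho$ of $q$;
- a null point $y\in L_1$ satisfies $\langle g_1^q,y-q\rangle\ge-\mu\|y-q\|^2/2$, because $q$ is then $1$-null by Theorem 4.4(ii).

Suppose none of these occurs. Then $h_q\le-c\rho^7$ on $L_1$, by Theorem 4.2(iii) for balances and by (4.4) for null points. By (4.6), $h_q(y)<0$ for some $y\in L_2$. This $y$ is not a balance, so it is $2$-null.

By (4.4), $\langle g_2^q,y-q\rangle\ge-Cs_n$. Theorem 4.4(ii) shows that $q$ is $2$-null of order $\Delta^{16}$. Every other balance $r\in L_2$ has $h_r(q)<0$, so the same argument shows that $r$ is $2$-null of order $\Delta^{16/5}\le\rho$. This proves the claim.

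The symmetric claim holds for $L_1$. It remains to treat the case where, for both $i$, every point of $L_i$ is $i$-null of order $\rho$, and hence is an $(i,C\rho)$-zero. By (4.6), Carathéodory's theorem and Theorem 4.4(i), we obtain a $(1,C\sqrt\rho)$-zero and a $(2,C\sqrt\rho)$-zero at distance at most $C\Delta$. Theorem 5.2 now applies with $\eta=C\sqrt\rho$.

In every case we get a $C\varepsilon^{3/2}$-solution, which is an $\varepsilon$-solution. Step 2 uses $O(\log^2(1/\varepsilon))$ evaluations. □

**Theorem 5.4.** Assume $(A_1)$-$(A_3)$, and let $x_\varepsilon$ be the output of Algorithm 3.4.

(i) If $T_1,T_2$ are single-valued and $L$-Lipschitz, then

$$\langle T(x_\varepsilon),y-x_\varepsilon\rangle+f(y)-f(x_\varepsilon)\ge-(1+4L)\varepsilon,\qquad\forall y\in X.$$

(ii) If $T_1,T_2$ are upper semi-continuous with compact convex values, every accumulation point of $x_\varepsilon$ as $\varepsilon\to0$ solves (1.1).

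*Proof.* In (i), $\|w_i-T_i(x_\varepsilon)\|\le L\varepsilon$ and $\|y-x_\varepsilon\|\le2$. In (ii), pass to a subsequence along which $x_\varepsilon\to\hat x$ and $w_i\to\hat w_i$. Upper semi-continuity and convexity give $\hat w_i\in T_i(\hat x)$, and we take limits in Definition 2.2. □

**Example 5.1.** A monotone mapping multiplied by any positive function is pseudomonotone. So, after scaling, Theorem 5.3 covers $T=\varphi_1M_1+\varphi_2M_2$ for bounded monotone $M_i$ and arbitrary bounded positive $\varphi_i$, with neither factor known.

On the unit ball, take $T_1(x)=(2+\sin4\pi x_1)e_1/6$, $T_2(x)=-e_1/3$ and $f=0$. For every $x^*$, the function $(x_1-x_1^*)\sin4\pi x_1$ takes negative values. Hence (1.2) has no solution.

## 6 Adding an unrelated convex function

We now take $f=f_0+f_1+f_2$ in (1.1) and in Definition 2.2. Here $f_0:H\to\mathbb R$ is convex, $1$-Lipschitz and unrelated to $T_1,T_2$. In this section $C$ and $c$ are absolute constants.

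**Theorem 6.1.** There is a triangle $X\subset\mathbb R^2$ on which every deterministic algorithm needs $\Omega(1/\varepsilon)$ evaluations, in the worst case, to find an $\varepsilon$-solution. This holds under $(A_1)$-$(A_3)$, with $f_1=f_2=0$, a fixed affine $f_0$, and continuous single-valued $T_i$.

*Proof.* Let $X$ be the standard triangle, centered at the origin, with barycentric coordinates $t_1,t_2,t_3$. Subdivide it regularly into $N^2$ cells. In a Sperner colouring, a vertex may have colour $l$ only if $t_l>0$ there. Finding a cell with all three colours takes $\Omega(N)$ deterministic colour queries [19].

Let $\lambda_l$ be the piecewise affine interpolant of the indicator of colour $l$. Put

$$T_l=\tfrac14(2+\lambda_l-\lambda_3)\nabla t_l\quad(l=1,2),\qquad f_0=t_3/2.$$

Each $T_l$ is a positive multiple of a constant vector, so it is pseudomonotone. It is $CN$-Lipschitz, and one evaluation needs three colour queries. Moreover, $T_1+T_2+\nabla f_0=\frac14\sum_l\lambda_l\nabla t_l$.

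Suppose $x$ lies in a cell that misses colour $j$. Then $\lambda_j(x)=0$ and $\lambda_i(x)\ge\frac12$ for some $i$, so $t_i(x)\ge1/(2N)$. Let $y\in X$ be obtained by moving the amount $1/(2N)$ from $t_i$ to $t_j$. The left side in Definition 2.2 is then at most $-1/(16N)+C\varepsilon$. For $N=\lfloor c/\varepsilon\rfloor$, every $\varepsilon$-solution therefore lies in a three-coloured cell. □

For the upper bound we drop $(A_3)$ and assume the following.

$(A_4)$ Each $T_i$ is upper semi-continuous from the norm topology to the weak topology, with weakly compact convex values.

On $X$, the mapping $A_i=T_i+\partial f_i$ has the same properties and is pseudomonotone. So on every nonempty closed convex subset of $X$, its variational inequality is solvable. Its solutions are exactly the Minty solutions, and they form a closed convex set [20]. Let $S_i$ be this set for $X$, and fix $o_i\in S_i$.

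For $z\in H$ and $r\in[\operatorname{dist}(z,X),\|z-o_i\|]$, let $J_i(z,r)$ be the solution on $X\cap B(z,r)$ nearest to $o_i$. Other values of $r$ are first projected onto this interval. A *subproblem* is the computation of $o_i$, or of $J_i(z,r)$ together with the data in (a) or (b) below.

**Lemma 6.1.** Omit the index $i$, and let $r$ lie in the above interval. Put $x=J(z,r)$ and $u=z-x$. Then $\|u\|=r$, and one of the following holds:

(a) $u\in tw+N_X(x)$ for some $t\ge0$ and $w\in A(x)$, with $t=0$ if $r=\operatorname{dist}(z,X)$;

(b) $0\in w+N_X(x)$ for some $w\in A(x)$, and $\langle u,y-x\rangle\le0$ for all $y\in S$ with $\|y-o\|\le\|x-o\|$.

Moreover:

(i) $J$ is Hölder continuous with exponent $\frac12$ on bounded sets, with a constant depending only on the bound.

(ii) Let $\sigma>\|z'-z\|^2$ and $r'^2=\max\{\operatorname{dist}(z',X)^2,\ \|z'-x\|^2-\sigma\}$. Then $r'\le\|z'-o\|$ and $\|J(z',r')-x\|^2\le\sigma$.

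*Proof.* If $r=\operatorname{dist}(z,X)$, then $x=P_Xz$. Otherwise the sum rule for normal cones gives $0\in w+N_X(x)-\gamma u$ with $\gamma\ge0$. If $\gamma>0$, then $\|u\|=r$ and (a) holds. If $\gamma=0$, then $x$ is the point of $S\cap B(z,r)$ nearest to $o$. This gives $\|u\|=r$ and (b).

In both cases $\langle u,o-x\rangle\le0$. Any two such pairs satisfy

$$\min\{\langle u,x'-x\rangle,\ \langle u',x-x'\rangle\}\le0.\tag{6.1}$$

For two pairs of type (a), this is pseudomonotonicity. For mixed types it is the Minty property of $S$. For two pairs of type (b), use the one farther from $o$.

(i) By (6.1) and symmetry, assume $\langle u,x'-x\rangle\le0$. Then
$$\|x-x'\|^2\le\|z-x'\|^2-r^2\le(r'+\|z-z'\|)^2-r^2.$$
The endpoints of the interval for $r$ are $1$-Lipschitz in $z$, so the claim follows.

(ii) Put $x'=J(z',r')$. It suffices to show that $r'\le\|z'-o\|$ and $\langle z'-x',x-x'\rangle\le0$, because then $\|x'-x\|^2\le\|z'-x\|^2-r'^2\le\sigma$. Both are clear if $r'=\operatorname{dist}(z',X)$.

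Otherwise every $p\in B(z',r')$ satisfies $\|p-z'\|^2<\|z'-x\|^2-\|z'-z\|^2$. This rearranges to
$$2\langle u,p-x\rangle>\|p-x-(z'-z)\|^2\ge0.$$
So $o\notin B(z',r')$, and (6.1) gives the other inequality. □

**Theorem 6.2.** Suppose that $(A_1)$, $(A_2)$ and $(A_4)$ hold in a real Hilbert space, and that $f_0$ is convex and $1$-Lipschitz. A deterministic algorithm finds an $\varepsilon$-solution with at most $\varepsilon^{-C}$ subproblems, projections onto $X$ and evaluations of $(I+\varepsilon'\partial f_0)^{-1}$, for all small $\varepsilon$. Here $\varepsilon'=c\varepsilon$.

*Proof.* After rescaling $\varepsilon$, it suffices to find a $C\varepsilon$-solution using the parameter $\varepsilon$. Let $\varphi$ be the Moreau envelope of $f_0$ with this parameter. For $\mathbf x=(x_1,x_2)$ put

$$F(\mathbf x)=\varphi(x_1)+\frac{\|x_1-x_2\|^2}{2\varepsilon}+\frac\varepsilon2\|\mathbf x\|^2,\qquad\Lambda=\frac4\varepsilon,\qquad\Psi=F/\Lambda,\qquad Z=I-\nabla\Psi.$$

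The function $\Psi$ has a $1$-Lipschitz gradient and is strongly convex with modulus $\theta=\varepsilon^2/4$. So $Z$ is a $(1-\theta)$-contraction. Put $\sigma=\varepsilon^4$ and $\tau=\varepsilon^{18}$.

*Step 1: states.* A state $\omega=(z_1,z_2,r_1,r_2)$ determines $x_i=J_i(z_i,r_i)$. Call it *regular* if $\|Z\mathbf x-\mathbf z\|^2\le(1-\theta)\sigma$. Its successor $\omega^+$ has centers $\mathbf z'=Z\mathbf x$, and radii given by Lemma 6.1(ii) with
$$\sigma_i=\|z_i'-z_i\|^2+\theta\sigma/2.$$
For regular $\omega$ we get $\|\mathbf x'-\mathbf x\|^2\le\sigma$, and so $\|Z\mathbf x'-\mathbf z'\|^2\le(1-\theta)^2\sigma$. By Lemma 6.1(i), every state within $\tau$ of $\omega^+$ is regular. The map $\omega\mapsto\omega^+$ is Hölder continuous with exponent $\frac14$.

Let $E=\Psi(\mathbf x)-\min_{X^2}\Psi$. Smoothness gives

$$\Psi(\mathbf x')\le\Psi(\mathbf x)+\tfrac12\sum_i\big(\|x_i'-z_i'\|^2-\|x_i-z_i'\|^2\big),$$

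and both summands are nonpositive. If $r_i'>\operatorname{dist}(z_i',X)$ for some $i$, then $E$ drops by at least $\theta\sigma/4$. Otherwise the step is a projected gradient step, and $E'\le(1-\theta)E$. A perturbation of size $\tau$ changes $E$ by at most $C\sqrt\tau\le\theta^2\sigma/16$.

Hence there is $N=O(\varepsilon^{-8})$ with the following property. After $N-1$ steps from a regular state, each perturbed by at most $\tau$, we have $E\le\theta\sigma/8$. The next successor then has $r_i=\operatorname{dist}(z_i,X)$ for both $i$.

*Step 2: signs.* Give the index $i$ the sign $+$ if its subproblem returns (a) with $\Lambda t\le1$, and the sign $-$ otherwise. Call two regular states *neighbours* if their points $\mathbf x$ are within $3\sqrt\sigma$. We show that neighbours with opposite signs in both indices yield a $C\varepsilon$-solution.

Let $\mathbf x$ belong to one of the two states. Fix $i$, and for $y\in X$ put $V=-\langle\nabla_iF(\mathbf x),y-x_i\rangle$. In both states $\Lambda u_i=-\nabla_iF(\mathbf x)+O(\varepsilon)$. So the two returned elements $w,w'$ of $A_i$ satisfy

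$$\beta\langle w,y-x_i\rangle\ge V-C\varepsilon,\qquad\langle w',y-x_i\rangle\ge\beta'V-C\varepsilon.$$

Here $\beta=\Lambda t\in[0,1]$, and $\beta'=1/(\Lambda t')\in[0,1)$, with $\beta'=0$ in case (b). Add these inequalities with the coefficients $(1-\beta')/(1-\beta\beta')$ and $(1-\beta)/(1-\beta\beta')$. We obtain a convex combination $\bar w_i$ of $w,w'$ with

$$\langle\bar w_i+\nabla_iF(\mathbf x),y-x_i\rangle\ge-C\varepsilon,\qquad\forall y\in X.$$

Taking $i=2$ and $y=x_1$ gives $\|x_1-x_2\|\le C\varepsilon$. When the inequalities for $i=1,2$ are added, the coupling terms contribute $-\|x_1-x_2\|^2/\varepsilon\le0$. Use $|\varphi-f_0|\le\varepsilon$ and the subgradient inequalities for $\varphi,f_1,f_2$. It follows that $x_1$ is a $C\varepsilon$-solution.

We stop as soon as such neighbours are computed, and assume below that this never happens. Number the sign pairs $(+,+),(-,+),(-,-),(+,-)$ by $0,1,2,3$ modulo $4$. Neighbours then have an increment $d(\omega,\omega')\in\{-1,0,1\}$. This increment is additive on triples of mutual neighbours.

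*Step 3: a loop.* Start from $\mathbf x=(o_1,o_2)$ and $\mathbf z=Z\mathbf x$, with signs $(-,-)$. Take steps as in Step 1, with $\tau^3$ in place of $\sigma$, in three phases.

1. Keep $x_1=o_1$, using $r_1=\|z_1-o_1\|$ and case (b), until the step for $x_2$ is a projection.
2. Keep projecting $x_2$, and step normally in $x_1$, until that step is a projection too.
3. Project both until the state is within $\tau/2$ of its limit.

Freezing and projecting preserve the estimates of Step 1. So $\Psi$ decreases and each phase ends after polynomially many steps. The signs lie in $\{2,1\}$ in the first phase, in $\{1,0\}$ in the second, and in $\{0\}$ in the third. The total increment is $-2$.

Exchanging the indices gives a second path, with total increment $+2$ and the same limit. The two paths form a closed loop with total increment $\pm4$. Consecutive states of the loop are within $\tau$, and the segments between them consist of regular states.

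*Step 4: bisection.* Let $I_k(\omega)$ be the sum of the increments along $k$ successor steps from $\omega$. For neighbours put

$$D_k(\omega,\omega')=d(\omega,\omega')+I_k(\omega')-I_k(\omega).$$

The sum of $D_N$ around the loop is $\pm4$, so $D_N\ne0$ for some consecutive pair.

Suppose $D_k(\omega,\omega')\ne0$ for states within $\tau$. Since $D_k$ is additive at the midpoint, $O(\log(1/\varepsilon))$ bisections give such a pair within $\tau^5$. Its successors are within $\tau$. The pair and its successors are mutual neighbours, so
$$D_{k-1}(\omega^+,\omega'^+)=D_k(\omega,\omega')\ne0.$$

Repeating this $N$ times gives two states with $D_0=d\ne0$. But by Step 1 both have signs $(+,+)$, a contradiction. So the algorithm stops earlier with a solution.

The loop has polynomial length, and each value of $I_k$ costs at most $N$ steps. This proves the bound. □

The argument in Step 4 is modelled on the bivalence argument of Fischer et al. [21], combined with a winding number. We have not tried to optimize the exponent in Theorem 6.2.
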